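# Coarse Predictions Suffice: A Sharp Accuracy Threshold for Online Convex Optimization with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurate must constraint predictions be to reduce cumulative constraint violation (CCV)? Existing guarantees improve on the dimension-free $\sqrt T$ rate only when the average prediction error vanishes. We show that, for strongly convex costs, constant error is enough, and we locate the exact threshold. Suppose each constraint can individually be satisfied with margin $\sigma$, with no common Slater point assumed, and predictions have a fixed uniform error $\varepsilon>0$. At logarithmic regret, the dimension-free minimax CCV is $\Theta(\log T/(\sigma-2\varepsilon))$ if $\varepsilon<\sigma/2$, and $\Theta(\sqrt T)$ if $\varepsilon\ge\sigma/2$. We also determine the minimax rate near the threshold and when any number of predictions are arbitrary. One first-order algorithm attains these rates without knowing the horizon, the margin or the prediction quality. It spends negative regret, the obstacle in earlier analyses, on a safety margin. For general convex costs and $O(\sqrt T)$ regret, the threshold drops to order $T^{-1/2}$.

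## 1 Introduction

A grid operator or a cluster scheduler commits to a decision before learning the limits it must respect. Forecasts of these limits are usually available, but they do not become more accurate because the system runs for longer. A forecaster that is wrong by five percent each day has cumulative error linear in the horizon. A theory of constraint predictions should say what such a forecaster is worth.

Constrained online convex optimization (COCO) is the standard model for these decisions. For strongly convex costs, Sinha & Vaze (2024) obtain logarithmic regret and $O(\sqrt{T\log T})$ CCV. Their CCV bound becomes logarithmic if the regret happens to be non-negative. Logarithmic CCV is also known when one point satisfies every constraint strictly (Yi et al., 2023), or at the price of dimension-dependent factors (Sarkar & Sinha, 2026; Sarkar & Chakrabartty, 2026).

Our starting point is LA-COCO (Anonymous, n.d.), which receives a prediction of each constraint. Its prediction-based policy has CCV $O(\log T+\eta_T)$, where $\eta_T$ is the cumulative uniform error. This bound is conditional on a "prediction compensation event", under which a bonus term offsets negative regret. The robust version of the policy has an additional $\sqrt T$ term. That work asks when the event holds and whether the improvement extends to general convex costs. Even on the event, its bound gives no benefit to a forecaster with constant error.

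We show that such a forecaster can reduce CCV from $\sqrt T$ to $\log T$, with no condition on the regret. When a gradient method corrects a violation of size $v$ at time $t$, its regret bound improves by order $tv^2$. We spend this credit on moving toward an action predicted to be safe. Any violation that exceeds the resulting margin multiplies the accumulated credit. Once the credit is polynomial in $T$, the learner can afford to play the safe action itself. Total violation is therefore logarithmic.

**Table 1.** CCV for strongly convex costs. The last three rows assume a fixed per-round margin $\sigma$ and have $O(\log T)$ regret.

| Work | CCV | Condition | Dimension-free |
|---|---|---|---|
| Sinha & Vaze (2024) | $O(\sqrt{T\log T})$ | none | yes |
| Sinha & Vaze (2024) | $O(\log T)$ | non-negative regret | yes |
| Yi et al. (2023) | $O(\log T)$ | common Slater point | yes |
| Sarkar & Chakrabartty (2026) | $O(d\log(1+d)\log T)$ | none | no |
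| Anonymous (n.d.) | $O(\log T+\eta_T)$ | compensation event | yes |
| Corollary 1 | $O(\log T+\sqrt{\eta_T\log T})$ | any predictions | yes |
| Theorem 2 | $\Theta(\log T/(\sigma-2\varepsilon))$ | $0<\varepsilon<\sigma/2$ | yes |
| Theorem 2 | $\Theta(\sqrt T)$ | $\varepsilon\ge\sigma/2$ | yes |

We make three contributions.

- We give an algorithm whose regret is at most $G^2\ln(eT)/\alpha$ for all predictions. Its CCV is always $O(\sqrt T)$, and is logarithmic when the predictions identify an action with constant margin each round (Theorem 1).
- We prove matching lower bounds in the horizon, the prediction error and the number of arbitrary predictions. These establish the threshold $\varepsilon=\sigma/2$ (Theorem 2).
- For general convex costs, we obtain $O(\sqrt T)$ regret and $O((1+\eta_T)\log T)$ CCV under the same margin assumption. We also show that constant accuracy cannot help there (Theorem 3).

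Sections 2–4 give the model, the algorithm and the results. Appendix A contains the proofs, and Appendix B discusses related work.

## 2 Problem Setup

The action set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. In round $t$, the learner receives a convex Lipschitz prediction $\hat g_t$ and plays $x_t\in\mathcal X$. It then observes a cost $f_t$ and a constraint $g_t$, which may be chosen adaptively. Define

$$
\mathrm{Regret}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad
\mathrm{CCV}_T=\sum_{t=1}^T g_t(x_t)^+ .
$$

The prediction errors are $\varepsilon_t=\sup_{\mathcal X}|g_t-\hat g_t|$ and $\eta_T=\sum_t\varepsilon_t$.

**Assumption 1 (Convexity and bounded subgradients).** The functions $f_t,g_t$ are convex and have subgradients $\nabla f_t,\nabla g_t$ of norm at most $G$ throughout $\mathcal X$.

**Assumption 2 (Feasibility).** The set $\mathcal X^\star=\{u\in\mathcal X:g_t(u)\le0\text{ for all }t\le T\}$ is non-empty.

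**Assumption 3 (Strong convexity).** For all $x,y\in\mathcal X$, $f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\frac\alpha2\|y-x\|^2$.

**Assumption 4 (Per-round margin).** For each $t$, $\min_{\mathcal X}g_t\le-\sigma$.

Assumption 4 is much weaker than Slater's condition, because the strictly feasible point may change every round. For example, it holds for halfspaces with unit normals that contain the center of a ball $\mathcal X$. Theorem 2 shows that this assumption alone does not improve the $\sqrt T$ rate.

**Hints.** Our main algorithm uses the prediction only through a *hint* $s_t\in\arg\min_{\mathcal X}\hat g_t$. Under Assumption 4,

$$
g_t(s_t)\le\min\hat g_t+\varepsilon_t\le-\sigma+2\varepsilon_t. \tag{1}
$$

For $\gamma>0$, call round $t$ *$\gamma$-good* if $g_t(s_t)\le-\gamma$. Let $B(\gamma)$ count the remaining rounds.

**Normalization.** We state upper bounds for $G=D=1$ and $\alpha,\sigma,\gamma\in(0,1]$. The general case follows by dividing actions by $D$ and functions by $GD$, which replaces $\alpha$ by $\alpha D/G$. The letters $C,c$ denote positive absolute constants. Finally, put

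$$
\Psi_T(m)=\sqrt{m\ln(1+T/m)},\qquad \Psi_T(0)=0 .
$$

This function is increasing and at most $\sqrt T$. It is subadditive because $\Psi_T(m)/\sqrt m$ is decreasing.

## 3 Algorithm

### 3.1 Base iterate

We maintain a point $y_t$ that ignores predictions. With $v_t=g_t(y_t)^+\in[0,1]$, its update is

$$
y_{t+1}=\Pi_{\mathcal X}\Big(y_t-\frac{\nabla f_t(y_t)}{\Lambda_t}-\frac{v_t}2\nabla g_t(y_t)\Big). \tag{2}
$$

This is a gradient step combined with a Polyak-type feasibility step, as in Yi et al. (2023). For strongly convex costs we take $\Lambda_t=\alpha t$. The learner plays

$$
x_t=(1-\delta_t)y_t+\delta_ts_t, \tag{3}
$$

and incurs violation $c_t=g_t(x_t)^+$. The new ingredient is the choice of $\delta_t$.

### 3.2 Two budgets

Moving toward the hint can increase the cost. If the hint is wrong, it can also increase the violation. We limit each effect by a budget. The *regret budget* $\rho_t$ is funded by the credit from past feasibility steps. The *trust budget* $\mu_t$ is funded by violation that both $x_t$ and $y_t$ incurred. Call a round *harmful* if $c_t>v_t$.

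> **Algorithm 1 (Self-financing margin).** Choose any $y_1\in\mathcal X$. Set $W_1=U_1=0$ and $N_1=1$. In round $t$:
>
> 1. Set $\rho_t=\dfrac{\alpha W_t}{4t^2}$, $\mu_t=\dfrac{U_t}{N_t^2}$ and $\delta_t=\min\{1,\rho_t,\mu_t\}$.
> 2. Receive $s_t$ and play (3).
> 3. Observe $f_t,g_t$. Set $b_t=\min\{c_t,v_t\}$ and apply (2) with $\Lambda_t=\alpha t$.
> 4. Set $W_{t+1}=W_t+t^2v_t^2$, $U_{t+1}=U_t+N_tb_t$ and $N_{t+1}=N_t+\mathbf 1\{c_t>v_t\}$.

### 3.3 A variant for general convex costs

This variant knows $T$ and $\sigma$, and also uses the predicted value at $y_t$.

> **Algorithm 2.** Choose any $y_1\in\mathcal X$. Set $\kappa=T^{-1/2}$, $\Lambda_1=\sqrt T$ and $E_1=1$. In round $t$:
>
> 1. Set $\mu_t=1/E_t$. Play (3) with $\delta_t=\min\{\mu_t,\frac2\sigma(\hat g_t(y_t)+\kappa)^+\}$.
> 2. Observe $f_t,g_t$. Apply (2) and set $\Lambda_{t+1}=\Lambda_t(1+v_t^2/4)$.
> 3. Set $e_t=\big(\max\{|g_t(y_t)-\hat g_t(y_t)|,\ \frac12(g_t(s_t)+\sigma)\}-\kappa\big)^+$ and $E_{t+1}=E_t+\min\{e_t,\mu_t\}$.

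### 3.4 Computational complexity

Given the hint, either algorithm uses two subgradients, a constant number of function values and one projection onto $\mathcal X$ per round. Neither stores past constraints. Algorithm 1 accepts arbitrary hints, so $\hat g_t$ need not be minimized exactly.

## 4 Theoretical Results

### 4.1 Supporting lemmas

The following lemmas concern Algorithm 1 under Assumptions 1–3, with arbitrary hints. All sums over rounds are restricted to $t\le T$.

**Lemma 1 (Base iterate).** For $u\in\mathcal X^\star$ and real $1\le\tau\le\tau'$:

(a) $\displaystyle\sum_t\big(f_t(y_t)-f_t(u)\big)+\frac\alpha4\sum_t tv_t^2\le\frac{\ln(eT)}\alpha$;

(b) $\displaystyle\sum_{\tau<t\le\tau'}v_t^2\le\frac{10}\alpha\Big(1+\ln\frac{\tau'}\tau\Big)$;

(c) $\displaystyle\sum_{t\le\tau}v_t\le C\sqrt{\tau/\alpha}$.

**Lemma 2 (Budget inequalities).** We have $\sum_t\delta_t\le\frac\alpha4\sum_t tv_t^2$ and $\mathrm{CCV}_T\le3\sum_tb_t$.

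Fix $\gamma\in(0,1]$. On a $\gamma$-good round, convexity gives $g_t(x_t)\le(1-\delta_t)v_t-\gamma\delta_t$. Such a round is never harmful, so $N_t\le B(\gamma)+1$ for all $t$. On a good round with $b_t>0$, it also follows that

$$
\delta_t<1\qquad\text{and}\qquad b_t\le v_t-\gamma\delta_t. \tag{4}
$$

Partition the good rounds with $b_t>0$ into $\mathcal T_\rho$, where $\delta_t=\rho_t$, and the remainder $\mathcal T_\mu$, where necessarily $\delta_t=\mu_t$. Let $\mathcal T_{\rm bad}$ be the set of rounds that are not good.

**Lemma 3 (Rounds limited by the regret budget).**

$$
\sum_{t\in\mathcal T_\rho}b_t\le C\,\frac{\ln(1+\gamma\sqrt{\alpha T})}{\alpha\gamma}.
$$

**Lemma 4 (Remaining rounds).**

$$
\sum_{t\in\mathcal T_\mu\cup\mathcal T_{\rm bad}}b_t\le\frac C{\sqrt\alpha}\,\Psi_T\Big(\frac{B(\gamma)+1}\gamma\Big).
$$

### 4.2 Theorem 1: Strongly convex costs with arbitrary hints

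**Theorem 1.** Under Assumptions 1–3, Algorithm 1 has the following guarantees for every $T$ and every hint sequence.

(i) $\mathrm{Regret}_T(u)\le\ln(eT)/\alpha$ for all $u\in\mathcal X^\star$.

(ii) $\mathrm{CCV}_T\le C\sqrt{T/\alpha}$.

(iii) Simultaneously for all $\gamma\in(0,1]$,

$$
\mathrm{CCV}_T\le C\left[\frac{\ln(1+\gamma\sqrt{\alpha T})}{\alpha\gamma}+\frac1{\sqrt\alpha}\Psi_T\Big(\frac{B(\gamma)}\gamma\Big)\right].
$$

These bounds hold on every realized sequence. They therefore cover stochastic, ergodic and adaptive adversaries without a compensation event.

### 4.3 Theorem 2: The minimax rate and its threshold

Consider all instances, in all dimensions, that satisfy Assumptions 1–4 with $G=D=4$ and have $\varepsilon_t\le\varepsilon$ on all but at most $B$ rounds. The value $4$ is only a convenient scale.

Call a possibly randomized learner *admissible* if its expected regret is at most $R$ on every such instance, against every feasible comparator. The learner may know all parameters. Let $\mathcal V_T$ be the infimum, over admissible learners, of the worst-case expected CCV.

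**Theorem 2.** Fix $\alpha,\sigma\in(0,1]$, and let $T\ge T_0(\alpha,\sigma)$. Suppose $16\ln(eT)/\alpha\le R\le T^{1/4}$. For every $\varepsilon\ge T^{-1/2}$ and every integer $0\le B\le T$,

$$
\boxed{\ \mathcal V_T=\Theta\left(\frac{\ln(1+\gamma\sqrt T)}\gamma+\Psi_T\Big(\frac B\gamma\Big)\right),\qquad \gamma=\max\{\sigma-2\varepsilon,\ T^{-1/2}\}.\ }
$$

The implied constants depend only on $\alpha$ and $\sigma$, and Algorithm 1 attains this rate. In particular, for $B=0$, fixed $\varepsilon>0$ and all sufficiently large $T$,

$$
\mathcal V_T=\begin{cases}
\Theta\left(\dfrac{\ln T}{\alpha(\sigma-2\varepsilon)}\right),&\varepsilon<\sigma/2,\\[3mm]
\Theta(\sqrt T),&\varepsilon\ge\sigma/2.
\end{cases}
$$

The constants in the first case are absolute.

**Remark 1.** Reducing the error from $0.49\sigma$ to $T^{-1/2}$ improves the minimax CCV by only a constant factor. Increasing it to $0.5\sigma$ changes the rate to $\sqrt T$. At any fixed distance below the threshold, $B$ arbitrary predictions give the rate $\Theta(\log T+\sqrt{B\log(1+T/B)})$.

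### 4.4 Theorem 3: General convex costs

Define

$$
\mathcal K=\inf_{0<\theta\le1}\Big\{\frac1\theta+\sum_t\min\{(\varepsilon_t-T^{-1/2})^+,\theta\}\Big\}.
$$

If $n$ errors exceed $T^{-1/2}$, the choices $\theta=1$ and $\theta=(1+n)^{-1/2}$ give $\mathcal K\le\min\{1+\eta_T,\,2\sqrt{1+n}\}$.

**Theorem 3.** Suppose Assumptions 1, 2 and 4 hold.

(i) If $T\ge64/\sigma^2$, Algorithm 2 has regret at most $22\sqrt T/\sigma^2$ and $\mathrm{CCV}_T\le C\mathcal K\ln(T)/\sigma$. Its CCV is zero if every $\varepsilon_t\le T^{-1/2}$.

(ii) Let $G=D=4$, let $1\le n\le T$ be an integer, and let $4\sigma R/T\le r\le n^{-1/2}$. Every learner guaranteeing expected regret at most $R$ has expected CCV at least $nr/8$ on some instance whose predictions are exact except on at most $n$ rounds, where their error is at most $r$.

For $R=O(\sqrt T)$, take $r=\max\{4\sigma R/T,T^{-1/2}\}$ and $n=\lfloor r^{-2}\rfloor$. Errors of order $T^{-1/2}$ then force $\Omega(\sqrt T)$ violation. Thus the threshold for general convex costs has order $T^{-1/2}$.

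### 4.5 Corollaries

**Corollary 1 (Cumulative error).** Under Assumptions 1–4, Algorithm 1 satisfies

$$
\mathrm{CCV}_T\le\frac C\sigma\left(\frac{\ln(eT)}\alpha+\sqrt{\frac{\eta_T\ln(eT)}\alpha}\right).
$$

Because coarse hints suffice, the previous constraint can often replace the predictor.

**Corollary 2 (No external predictions).** Under Assumptions 1–3, Algorithm 1 has $\mathrm{CCV}_T\le C\ln(eT)/(\alpha\gamma)$ in each of the following cases.

(a) Assumption 4 holds and $\sup_{\mathcal X}|g_t-g_{t-1}|\le\Delta<\sigma$. Here $s_t\in\arg\min g_{t-1}$ and $\gamma=\sigma-\Delta$.

(b) $\mathcal X$ is the ball of radius $1/2$ about the origin, and $g_t(x)=\langle a_t,x\rangle-\beta_t$ with $\|a_t\|=1$ and $\beta_t\ge0$. Consecutive normals make an angle at most $\omega<\pi/2$. Here $s_t=-a_{t-1}/2$ and $\gamma=\frac12\cos\omega$.

Case (b) covers halfspaces rotating at bounded speed, the kind of constraint simulated by Anonymous (n.d.). Such sequences need not have a common Slater point.

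## 5 Conclusion

With strongly convex costs, a constraint prediction only has to identify a safe action. The regret credit generated by violations pays for moving toward that action. This yields an exact accuracy threshold and the minimax rate on both sides of it.

Our lower bounds use dimension $O(T)$, so they do not determine the value of coarse predictions in fixed dimension. The bounds for general convex costs also leave a logarithmic gap.

## A Proofs

### A.1 Proof of Lemma 1

Put $d_t=\|y_t-u\|^2\le1$. Convexity and $g_t(u)\le0$ give $v_t\langle\nabla g_t(y_t),y_t-u\rangle\ge v_t^2$. The step in (2) has squared norm at most $2/\Lambda_t^2+v_t^2/2$. Since projection is non-expansive, expanding the square gives, for any $\Lambda_t>0$,

$$
\langle\nabla f_t(y_t),y_t-u\rangle+\frac{\Lambda_t}4v_t^2\le\frac{\Lambda_t}2(d_t-d_{t+1})+\frac1{\Lambda_t}. \tag{5}
$$

(a) With $\Lambda_t=\alpha t$, strong convexity turns (5) into

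$$
f_t(y_t)-f_t(u)+\frac{\alpha t}4v_t^2\le\frac\alpha2\big((t-1)d_t-td_{t+1}\big)+\frac1{\alpha t}.
$$

Sum over $t$.

(b) If $\alpha t<1$, then $v_t^2\le1\le8/(\alpha t)$. If $\alpha t\ge1$, the inner product in (5) is at least $-1$, so $v_t^2\le2(d_t-d_{t+1})+8/(\alpha t)$. The latter rounds are consecutive, so the differences telescope. The total is at most $2+\frac8\alpha(1+\ln(\tau'/\tau))$.

(c) By (b) and Cauchy–Schwarz, the rounds in $(2^j,2^{j+1}]$ contribute at most $\sqrt{17\cdot2^j/\alpha}$. Sum this geometric series and add $v_1\le1$. ∎

### A.2 Proof of Lemma 2

Since $\sum_{t>i}t^{-2}\le1/i$,

$$
\sum_t\delta_t\le\sum_t\rho_t=\frac\alpha4\sum_i i^2v_i^2\sum_{t>i}\frac1{t^2}\le\frac\alpha4\sum_i iv_i^2 .
$$

On a round that is not harmful, $c_t=b_t$. On a harmful round,

$$
c_t-b_t=c_t-v_t\le\|x_t-y_t\|\le\mu_t.
$$

The harmful rounds after round $i$ have distinct values of $N_t$, all at least $N_i$. Hence

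$$
\sum_{t\text{ harmful}}\mu_t\le\sum_iN_ib_i\sum_{n\ge N_i}\frac1{n^2}\le2\sum_ib_i.\qquad∎
$$

### A.3 Proof of Lemma 3

Put $\tau=1/(\alpha\gamma^2)\ge1$ and $X=\sqrt{T/\tau}=\gamma\sqrt{\alpha T}$. If $X\le1$, Lemma 1(c) gives $\sum_tb_t\le CX/(\alpha\gamma)$, which suffices. Assume $X>1$. The rounds $t\le\tau$ contribute at most $C/(\alpha\gamma)$, again by Lemma 1(c).

For the later rounds, define

$$
\widetilde W_t=W_t+\frac{4\tau^2}\alpha,\qquad
\tilde\rho_t=\frac{\alpha\widetilde W_t}{4t^2}=\rho_t+\frac{\tau^2}{t^2},\qquad
\zeta_t=(v_t-\gamma\tilde\rho_t)^+\le1 .
$$

By (4), $b_t\le\zeta_t+\gamma\tau^2/t^2$ on $\mathcal T_\rho$. Over $t>\tau$, the second term sums to at most $2\gamma\tau=2/(\alpha\gamma)$.

The AM–GM inequality gives $v_t^2\ge4\gamma\tilde\rho_t\zeta_t$. Therefore, on every round,

$$
\widetilde W_{t+1}=\widetilde W_t+t^2v_t^2\ge\widetilde W_t(1+\alpha\gamma\zeta_t)\ge\widetilde W_t\,e^{\alpha\gamma\zeta_t/2}. \tag{6}
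$$

We may assume $\mathcal T_\rho$ is non-empty. Let $t^*$ be its last round. By (4), $\rho_{t^*}<1$, so

$$
\widetilde W_{t^*+1}\le\frac{4T^2}\alpha+T^2+\frac{4\tau^2}\alpha\le\frac{9T^2}\alpha.
$$

Since $\widetilde W_1=4\tau^2/\alpha$, iterating (6) yields

$$
\sum_{t\le t^*}\zeta_t\le\frac2{\alpha\gamma}\ln\frac{9X^4}4.
$$

Adding the three contributions proves the lemma. ∎

### A.4 Proof of Lemma 4

Write $B=B(\gamma)$ and $\tau=(B+1)/\gamma\ge1$. If $\tau\ge T$, then $\Psi_T(\tau)\ge\sqrt{T\ln2}$, and Lemma 1(c) suffices.

Otherwise, the rounds $t\le\tau$ contribute at most $C\sqrt{\tau/\alpha}$. Put

$$
S=\sum_{t>\tau}v_t^2\le\frac{10}\alpha\Big(1+\ln\frac T\tau\Big).
$$

By Cauchy–Schwarz, the bad rounds after $\tau$ contribute at most $\sqrt{BS}\le\sqrt{\tau S}$.

Let $I_j=\{t\in\mathcal T_\mu:t>\tau,\ 2^j\le N_t<2^{j+1}\}$. For $t\in I_j$, put $P_t=\sum_{i\in I_j,\,i<t}b_i$. Then $U_t\ge2^jP_t$, so $\mu_t\ge2^{-j-2}P_t$. By (4),

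$$
v_t^2\ge(b_t+\gamma\mu_t)^2\ge\gamma2^{-j-2}\big((P_t+b_t)^2-P_t^2\big).
$$

Summing over $I_j$ gives

$$
\sum_{t\in I_j}b_t\le\Big(\frac{2^{j+2}}\gamma\sum_{t\in I_j}v_t^2\Big)^{1/2}.
$$

Only indices with $2^j\le B+1$ occur. Cauchy–Schwarz therefore bounds the sum over $j$ by $\sqrt{8\tau S}$. Since $\tau<T$, each of the three contributions is at most $C\Psi_T(\tau)/\sqrt\alpha$. ∎

### A.5 Proof of Theorem 1

We have $f_t(x_t)\le f_t(y_t)+\delta_t$. Lemmas 1(a) and 2 give (i). Since $b_t\le v_t$, Lemmas 1(c) and 2 give (ii).

For (iii), combine Lemmas 2–4 and use subadditivity of $\Psi_T$. It remains to absorb $\Psi_T(1/\gamma)/\sqrt\alpha$ into the first term. With $X=\gamma\sqrt{\alpha T}$, concavity of the logarithm gives

$$
\frac{\Psi_T(1/\gamma)^2}\alpha=\frac{\alpha\gamma\ln(1+\gamma T)}{(\alpha\gamma)^2}\le\frac{\ln(1+X^2)}{(\alpha\gamma)^2}\le\frac{3\ln^2(1+X)}{(\alpha\gamma)^2}.
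$$

The last step uses $\ln(1+X^2)\le X^2$ when $X\le1$, and $\ln(1+X^2)\le2\ln(1+X)$ when $X\ge1$. ∎

### A.6 Hard instances

Fix any $\gamma\in(0,1]$ with $\gamma\ge\sigma-2\varepsilon$. Put $\lambda=\min\{\sigma,2\gamma\}$ and $M=256T$. Write actions as $x=(z,w,h,q)$ in

$$
\mathcal X=[0,1]\times\mathbb B^T\times\Delta^M\times\Delta^T.
$$

Here $\mathbb B^T$ is the Euclidean unit ball and $\Delta^m=\{h\in\mathbb R_+^m:\sum_ih[i]\le1\}$. The diameter of $\mathcal X$ is at most $3$. The predictions are fixed in advance:

$$
\hat g_t(x)=|w[t]|-\lambda z-\frac{\sigma-\lambda}2 .
$$

In each round, draw a fresh uniform index $i_t\in\{1,\dots,M\}$. There are three kinds of round. A *quiet* round or a *cut* has

$$
g_t(x)=|w[t]-\xi_t\phi_t(x)|-\lambda z-(\sigma-\lambda)h[i_t].
$$

On a quiet round $\xi_t=0$, and on a cut $\xi_t$ is a fresh uniform sign. The depth $\phi_t$ will be either a constant in $[0,1]$ or $r\,q[k]$ with $0\le r\le1$. A *trap* has $\xi_t=0$ and

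$$
g_t(x)=z-\sigma h[i_t].
$$

We use four properties of these instances.

**Margin.** All constraints are convex and $2$-Lipschitz, and each attains the value $-\sigma$. Take $h[i_t]=1$, with $z=0$ for a trap, or with $z=1$ and $w[t]=\xi_t\phi_t(x)$ otherwise.

**Accuracy.** On quiet rounds and cuts, $\varepsilon_t\le|\xi_t|\max\phi_t+(\sigma-\lambda)/2$. The last term is zero if $\lambda=\sigma$, and at most $\varepsilon-\gamma/2$ otherwise. Thus quiet rounds have $\varepsilon_t\le\varepsilon$. So do cuts with $\max\phi_t\le\min\{\varepsilon,\gamma/2\}$.

**Violation.** For fixed $x$, averaging over $\xi_t$ and $i_t$ gives

$$
\mathbb E[g_t(x)\mid\text{cut}]\ge\phi_t(x)-\lambda z-\frac1M,\qquad
\mathbb E[g_t(x)\mid\text{trap}]\ge z-\frac1M. \tag{7}
$$

**Regret on prefixes.** Suppose $u$ satisfies the first $t'$ constraints of a realization and has $w[t]=0$ for $t>t'$. Continue that prefix with quiet rounds and costs $\frac\alpha2\|x-u\|^2$. The point $u$ remains feasible, and the added rounds contribute non-negative regret. An admissible learner therefore has expected regret at most $R$ against $u$ on the prefix. This holds for each realization, so $u$ may depend on it.

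Both constructions below are independent of the learner's actions. A lower bound on average CCV therefore yields a fixed hard instance. We assume $R\ge1$. Rounds after the last epoch are quiet and repeat the last cost.

**Lemma 5 (Accurate predictions).** Put $r_0=\min\{\varepsilon,\alpha\gamma/32\}$. If an integer $K\ge1$ satisfies

$$
4^K\le\min\Big\{32\alpha\gamma r_0T,\ \frac{r_0T}{32\gamma R}\Big\},
$$

then $\mathcal V_T\ge K/(512\alpha\gamma)$ for every $B\ge0$.

*Proof.* Set

$$
A=\frac1{32\alpha\gamma},\qquad n=\lceil A/r_0\rceil,\qquad r=A/n,\qquad L=\lfloor T/2^{K+1}\rfloor.
$$

Since $A\ge r_0$, we have $r\in[r_0/2,r_0]$. The hypothesis implies $4^K\le T$, so $L\ge T/2^{K+2}$. For $k=1,\dots,K$, put

$$
L_k=2^kL,\qquad r_k=2^{k-K}r,\qquad n_k=2^{K-k}n,\qquad p_k=\frac{n_k}{2L_k}.
$$

Then $n_kr_k=A$, and the hypothesis gives

$$
p_k\le\frac{4^KA}{r_0T}\le1,\qquad r_kL_k\ge\frac{r_0T}{2\cdot4^K}\ge8\lambda R.
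$$

Also $n_k\le n_1\le4L\le T$, so $r_k\ge1/(32T)=8/M$.

Every cost is $f_t(x)=z+\frac\alpha2\|x\|^2$. Epoch $k$ has length $L_k$. Call one of its rounds *active* if the epoch has so far contained fewer than $n_k$ cuts. An active round is a cut of depth $r_k$ with probability $p_k$. All other rounds are quiet, so every prediction has error at most $\varepsilon$. The expected number of cuts in the epoch is at most $n_k/2$. By Markov's inequality, each round is active with probability at least $1/2$.

Let $u^{(k)}$ have $w[t]=\xi_t\phi_t$ through the end of epoch $k$, with all other coordinates zero. It satisfies these constraints, and

$$
\|u^{(k)}\|^2\le\sum_{j\le k}n_jr_j^2\le2Ar_k\le1.
$$

In particular, $u^{(K)}$ verifies Assumption 2. The prefix has at most $2L_k$ rounds. Its regret bound gives

$$
\lambda\sum_{t\in\text{epoch }k}\mathbb Ez_t\le\lambda(R+2\alpha AL_kr_k)\le\frac{L_kr_k}4.
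$$

By (7), the expected violation in the epoch is at least

$$
p_kL_kr_k\Big(\frac12-\frac14-\frac18\Big)=\frac A{16}.
$$

Sum over the $K$ epochs. ∎

**Lemma 6 (Some arbitrary predictions).** Let $n,K,L$ be positive integers with $2\cdot200^{K-1}L\le T$ and $L\ge\max\{n,128R/\alpha\}$. Put $r=1/(8\sqrt n)$. Suppose that either

(a) $Kn\le B/2$, or

(b) $Kn\le B/(2\gamma)$ and $r\le\min\{\varepsilon,\gamma/2\}$.

Then $\mathcal V_T\ge K\sqrt n/256$.

*Proof.* Epoch $k\le K$ has length $L_k=200^{k-1}L$ and depth $\phi_t(x)=r\,q[k]$. Its cost is $\frac\alpha2\|x-a_k\|^2$, where $a_k=(0,0,0,\mathbf e_k)$.

Call a round *active* if its epoch has so far contained fewer than $n$ cuts, and fewer than $B$ earlier predictions had error above $\varepsilon$. An active round is a cut with probability $p_k=n/(8L_k)$ and a trap with probability $\lambda p_k$. All other rounds are quiet. Every realization thus has at most $B$ inaccurate predictions.

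The expected number of cuts per epoch is at most $n/8$. The expected total number of inaccurate predictions is at most $(1+\lambda)Kn/8$ in case (a) and $\lambda Kn/8$ in case (b). Both are at most $B/8$. By Markov's inequality, each round is active with probability at least $3/4$.

Obtain $u^{(k)}$ from $a_k$ by setting $w[t]=r\xi_t$ for $t$ in epoch $k$. All constraints through that epoch vanish at $u^{(k)}$, and $u^{(K)}$ verifies Assumption 2. Moreover, $\|u^{(k)}-a_k\|^2\le1/64$ and $\|u^{(k)}-a_j\|^2\le3$ for $j<k$. The prefix regret bound gives

$$
\sum_{t\in\text{epoch }k}\mathbb E(1-q_t[k])^2\le\frac{2R}\alpha+\frac{3L_k}{199}+\frac{L_k}{64}\le\frac{L_k}{16}.
$$

By Cauchy–Schwarz, the epoch average of $\mathbb E(1-q_t[k])$ is at most $1/4$. Hence the epoch average of $\mathbb E[\mathbf 1\{t\text{ active}\}\,q_t[k]]$ is at least $1/2$.

On an active round, the trap cancels the benefit of increasing $z_t$. By (7), the conditional expected violation is at least

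$$
p_k\Big(rq_t[k]-\lambda z_t-\frac1M\Big)+\lambda p_k\Big(z_t-\frac1M\Big)\ge p_k\Big(rq_t[k]-\frac2M\Big).
$$

Since $2/M\le r/4$, each epoch contributes at least $p_kL_kr/4=\sqrt n/256$. ∎

### A.7 Proof of Theorem 2

**Upper bound.** Normalization leaves $\alpha$ unchanged and divides function values by $16$. Algorithm 1 is therefore admissible. If $\sigma-2\varepsilon\ge T^{-1/2}$, then (1) shows that all but $B$ rounds are $(\gamma/16)$-good after normalization. Apply Theorem 1(iii). Otherwise the claimed rate is $\Theta(\sqrt T)$, and Theorem 1(ii) applies.

**First term of the lower bound.** Put $X=\alpha\gamma\sqrt T$. Since $\varepsilon\ge T^{-1/2}$ and $R\le T^{1/4}$, the quantities in Lemma 5 satisfy, for large $T$,

$$
32\alpha\gamma r_0T\ge\min\{X,X^2\},\qquad
\frac{r_0T}{32\gamma R}\ge\min\Big\{\frac{T^{1/4}}{32},\frac{\alpha T^{3/4}}{1024}\Big\}\ge T^{1/8}\ge X^{1/4}.
$$

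If $X\ge256$, apply that lemma with $K=\lfloor\frac14\log_4X\rfloor$. If $X<256$, apply it with $K=1$ and the larger parameter $\gamma'=256/(\alpha\sqrt T)\le1$. This gives $\mathcal V_T\ge2^{-17}\sqrt T$. In both cases,

$$
\mathcal V_T\ge c\,\frac{\ln(1+\alpha\gamma\sqrt T)}{\alpha\gamma}\ge c\,\frac{\ln(1+\gamma\sqrt T)}\gamma. \tag{8}
$$

The first inequality in (8), together with Theorem 1(iii), also proves the assertion about absolute constants.

**Second term of the lower bound.** Assume $B\ge1$, and let $m=\min\{B/\gamma,T\}\ge1$. Since $\Psi_T(B/\gamma)\le\Psi_T(m)/\sqrt{\ln2}$, it suffices to prove $\mathcal V_T=\Omega(\Psi_T(m))$. Set

$$
K=1+\Big\lfloor\frac12\log_{200}\frac Tm\Big\rfloor,\qquad
L=\Big\lfloor\frac{\sqrt{Tm}}2\Big\rfloor,\qquad
n=\Big\lfloor\frac{\sigma m}{4K}\Big\rfloor.
$$

Then $K=\Theta(\ln(1+T/m))$ and $2\cdot200^{K-1}L\le T$. For large $T$, we also have $L\ge\sqrt{Tm}/4\ge\max\{n,128R/\alpha\}$.

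Suppose first that $n\ge\gamma^{-2}$. If $\varepsilon<\sigma/4$, then $\gamma>\sigma/2$, and condition (a) of Lemma 6 holds. If $\varepsilon\ge\sigma/4$, then $\gamma\le\sigma/2$ for large $T$, and condition (b) holds. In either case,

$$
\mathcal V_T\ge\frac{K\sqrt n}{256}\ge c\sqrt{\sigma mK}=\Omega(\Psi_T(m)).
$$

Suppose instead that $n<\gamma^{-2}$. Then $m<8K/(\sigma\gamma^2)$. Put $\ell=\ln(1+\gamma^2T)\ge\ln2$. If $m\le\gamma^{-2}$, monotonicity gives $\Psi_T(m)\le\sqrt\ell/\gamma$. If $m>\gamma^{-2}$, then $K\le C\ell$, and so $\Psi_T(m)\le C\ell/(\gamma\sqrt\sigma)$. Since $\ell\le2\ln(1+\gamma\sqrt T)$, inequality (8) gives the required bound in both cases. ∎

### A.8 Proof of Theorem 3

**Part (i), preliminary bounds.** By (1), $e_t\le(\varepsilon_t-\kappa)^+$. Every increment of $E_t$ is at most $1$. Once $E_t\ge1/\theta$, it is at most $\min\{e_t,\theta\}$. Thus $E_{T+1}\le1+\mathcal K\le2\mathcal K$. The choice $\theta=\kappa$ shows that $\mathcal K\le2\sqrt T$.

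Put $Z=\frac14\sum_t\Lambda_tv_t^2=\Lambda_{T+1}-\sqrt T$. Summing (5), with $\Lambda_t$ nondecreasing and $d_t\le1$, gives

$$
\sum_t\big(f_t(y_t)-f_t(u)\big)\le\frac{\Lambda_{T+1}}2+\sqrt T-Z=\frac32\sqrt T-\frac Z2. \tag{9}
$$

The left side is at least $-T$, so $\Lambda_{T+1}\le6T$. The multiplicative update of $\Lambda_t$ then implies $\sum_tv_t^2\le8\ln(6\sqrt T)$.

**Regret.** Since $\hat g_t(y_t)\le v_t+\kappa+e_t$,

$$
\delta_t\le\frac2\sigma\big(v_t+2\kappa+\min\{e_t,\mu_t\}\big).
$$

Use $2v_t/\sigma\le\Lambda_tv_t^2/8+8/(\sigma^2\Lambda_t)$ and $E_{T+1}\le4\sqrt T$ to obtain $\sum_t\delta_t\le Z/2+20\sqrt T/\sigma^2$. Adding this to (9) proves the regret bound.

**Violation.** There are three cases.

1. Suppose $g_t(s_t)\le-\sigma/2$ and $\delta_t=\mu_t$. Then $c_t\le(v_t-\sigma\mu_t/2)^+\le v_t^2/(2\sigma\mu_t)$.
2. Suppose $g_t(s_t)\le-\sigma/2$ and $\delta_t<\mu_t$. Then $\sigma\delta_t/2\ge v_t-e_t$, so $c_t\le\min\{v_t,e_t\}\le\min\{e_t,\mu_t\}+v_t^2/\mu_t$.
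3. Suppose $g_t(s_t)>-\sigma/2$. Since $\kappa\le\sigma/8$, we have $e_t\ge\sigma/8$, and hence $\mu_t\le\frac8\sigma\min\{e_t,\mu_t\}$. Also $c_t\le v_t+\mu_t\le v_t^2/\mu_t+2\mu_t$.

In every case, $\sigma c_t\le16\min\{e_t,\mu_t\}+E_tv_t^2$. Therefore

$$
\mathrm{CCV}_T\le\frac{E_{T+1}}\sigma\Big(16+\sum_tv_t^2\Big)\le\frac{C\mathcal K\ln T}\sigma.
$$

If every $\varepsilon_t\le\kappa$, then $e_t=0$ and $\mu_t=1$ throughout. Case 1 plays the feasible hint, case 2 gives $c_t=0$, and case 3 does not occur.

**Part (ii).** Use the constraints of Appendix A.6 with $\lambda=\sigma$, so that the term in $h$ vanishes, and take $f_t(x)=z$. Until $n$ cuts have occurred, each round is a cut of depth $r$ with probability $p=n/(2T)$. All other rounds are quiet. Predictions are exact on quiet rounds and have error at most $r$ on cuts.

The point with $w[t]=r\xi_t$ and all other coordinates zero lies in $\mathcal X$, because $nr^2\le1$. It is feasible and has cost zero, so $\sum_t\mathbb Ez_t\le R$. By Markov's inequality, each round is preceded by fewer than $n$ cuts with probability at least $1/2$. Thus

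$$
\mathbb E\,\mathrm{CCV}_T\ge p\Big(\frac{Tr}2-\sigma R\Big)\ge\frac{nr}8.\qquad∎
$$

### A.9 Proofs of the corollaries

For Corollary 1, inequality (1) gives

$$
B(\sigma/2)\le\#\{t:\varepsilon_t>\sigma/4\}\le4\eta_T/\sigma.
$$

Apply Theorem 1(iii), using $\Psi_T(m)\le\sqrt{m\ln(1+T)}$ for $m=0$ or $m\ge1$.

In both cases of Corollary 2, every round after the first is $\gamma$-good. Choose $s_1$ arbitrarily and apply Theorem 1(iii) with $B(\gamma)\le1$. ∎

## B Related Work

**Online optimization with constraints.** Update (2) and the negative quadratic term in (5) are known; see Yuan & Lamperski (2018) and Yi et al. (2023). Hutchinson & Alizadeh (2025) and Zhang (2026) study related Polyak steps for a fixed constraint. The logarithmic bound of Yi et al. measures progress toward one Slater point, an argument that is unavailable when the safe action changes arbitrarily. Hamoud et al. (2025) use a per-round margin like Assumption 4 to obtain safety under slowly changing constraints. Corollary 2 permits a constant change in every round.

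Mahendran et al. (2026) and Sarkar & Chakrabartty (2026) use slack in cumulative cost to reduce movement among nested sets. We use such slack to purchase a constraint margin, which leads to the multiplicative growth in (6).

**Predictions and hints.** The uniform-error model, and the aim of compensating for negative regret, come from Anonymous (n.d.). Lekeufack & Jordan (2024) bound CCV by the square root of the cumulative squared gradient prediction error, times a logarithm. That bound remains of order $\sqrt T$, up to the logarithm, when errors are constant.

For linear costs on curved domains, Dekel et al. (2017) show that weakly correlated cost hints give logarithmic regret. Bhaskara et al. (2020) allow bad hints and obtain square-root dependence on their number. Their method also shifts a base iterate along the hint. Theorem 1 is an analogue for constraint violation, with curvature in the costs and an arbitrary convex domain.

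**Lower bounds.** Our constructions borrow fresh coordinates from Sinha & Vaze (2024), geometrically growing phases from Sarkar & Sinha (2026), and a stopping argument of the kind used by Sarkar & Chakrabartty (2026). The hidden margin coordinate $h[i_t]$ identifies the threshold $\sigma/2$. The traps identify the cost of arbitrary predictions near that threshold.
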